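# Universal memory and limits to message passing in non-equilibrium stationary states on trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what the branches of a tree can do to a spin in the stationary state of an asymmetric kinetic Ising model. For parallel and for random sequential updates, we prove that trees of depth three reproduce, to any accuracy, every retarded self-interaction with fading memory. Each coupling may be arbitrarily weak, provided the degrees are unrestricted. On these trees the time-factorized dynamic cavity method can return a magnetization near $-1$ when the true one is near $+1$. For parallel updates, every stationary binary process is a weak limit of root histories read at every second step.

Two further results concern parallel updates on trees of bounded degree, with couplings that grow with the number $N$ of spins. With couplings of order $\log N$, matrix product messages can require bond dimension $\exp(\Omega(\sqrt{N\log N}))$. With polynomial couplings, finding the sign of a stationary magnetization is PSPACE-complete, even when its modulus is at least $0.9$.

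## I. Introduction

In an equilibrium Ising model on a tree, a whole branch acts on the spin it is attached to through a single number, the cavity field. This is why Belief Propagation (BP) is exact and fast on trees.

Without detailed balance the cavity method is still exact on trees, but its messages are distributions of spin histories. A branch is driven by a spin and later acts back on it, so the spin feels a retarded self-interaction. Practical schemes compress this memory. The time factorization of Neri and Bollé [1] and of Aurell and Mahmoudi [2] keeps one number per message, and it gives exact stationary magnetizations on symmetric and on fully asymmetric trees. Here we ask what there is to compress in between: *which self-interactions, and which spin histories, can a tree produce?*

Our approach is to regard a branch as a filter, whose input is the history of a spin and whose output is a mean field. We show that the outputs of shallow equilibrium branches span a dense set of filters. Asymmetry lets the strength with which a branch acts back be chosen separately from the strength with which it is driven, so every linear combination can be realized. At bounded degree we build clocks and registers out of branches instead.

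We obtain three results.

1. **Every self-interaction with fading memory is approximated by a tree of depth three**, for both update rules (Theorem 1). All couplings can be small, but the degrees are unrestricted. Time factorization can then be as wrong as possible. For parallel updates, the histories of the root at even times are dense among all stationary binary processes.
2. **Matrix product messages can need superpolynomial bond dimension** (Theorem 2). This holds for parallel updates on trees of maximum degree three with couplings $O(\log N)$.
3. **Stationary magnetizations on trees are PSPACE-complete** (Theorem 3). This holds for parallel updates, bounded degree and polynomially bounded couplings. Unless P = PSPACE, no polynomial-time scheme computes them on all such trees, even roughly.

Section II reviews earlier work and defines the model, and Section III recalls time factorization. Section IV analyzes branches. The theorems are proved in Section V and discussed in Section VI. The appendix supplies one step for sequential updates.

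## II. The asymmetric kinetic Ising model on a tree

Equations for spin histories on sparse graphs were derived by generating functional analysis [3] and by the dynamic cavity method [1,4]. Time factorization [1,2,5] was followed by Markov closures [6] and by matrix product messages [7]. The most systematic treatment of stationary states that we know is that of Crotti, Barthel and Braunstein [8]. It becomes exact as the bond dimension grows, and small dimensions suffice in their examples away from phase transitions. We know of no earlier description of the self-interactions that trees can generate, and no superpolynomial lower bound on the bond dimension.

Several of our ideas come from other subjects. A bath of weakly coupled oscillators produces a prescribed linear friction kernel [9]. Fading memory filters are approximated by Volterra series [10], by state-affine systems [11] and by suitable controlled Markov chains [12], and feeding the output back adds computational power [13]. Our systems are restricted to pairwise Glauber spins on a tree, with a single spin of each branch serving as both input and output. The averaging in Lemma 3 is the standard martingale argument for population processes [14].

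Prediction from a given initial state is PSPACE-complete for Boolean networks of bounded bandwidth [15] and for block-sequential majority networks [16], on graphs that may contain loops. Hardness of invariant measures of noisy maps was shown in [17]. Prime periods are a classical source of long cycles [18]. The new difficulty in Theorem 3 is that there are no loops and no initial state can be chosen.

We now fix the model. Spins $\sigma_i=\pm1$ sit on a finite tree with root $o$, and feel the fields
$$h_i=\theta_i+\sum_{j\in\partial i}J_{ij}\sigma_j .$$
The two couplings $J_{ij},J_{ji}$ of an edge are arbitrary real numbers, and either may vanish. The inverse temperature is absorbed into $J$ and $\theta$. An updated spin takes the value $\pm1$ with probability $(1\pm\tanh h_i)/2$.

Under *parallel* updates all spins are updated at each integer time. Under *sequential* updates each spin is updated at the times of its own Poisson process of rate one. This is the continuous-time form of the random sequential rule of [2], and has the same invariant distribution. In both cases the stationary state is unique. We write $m_i$ for its magnetizations.

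Parallel dynamics on a tree splits into two independent copies, according to the parity of $t-\operatorname{depth}(i)$. We keep one of them,
$$X_i(n)=\sigma_i(2n+\operatorname{depth}(i)),$$
and call $n$ the *round*. A round is a sweep from the root downwards: each spin sees its parent's value in the current round and its children's values in the previous round. For parallel updates the unit of time will be one round.

A *history* $x$ lists the values $x(s)=\pm1$ taken $s\ge0$ time units ago. The lag $s$ is an integer for parallel updates and a real number for sequential updates. For a kernel $k$ in $\ell^1$, respectively $L^1(0,\infty)$, put
$$\langle k,x\rangle=\sum_{s\ge0}k(s)x(s),\qquad\text{respectively}\qquad \langle k,x\rangle=\int_0^\infty k(s)x(s)\,ds .$$
Let $\mathcal C$ be the closure, in the supremum norm, of the polynomials in these linear functionals. Its elements are the functionals with *fading memory*. For parallel updates they are all the continuous functions on $\{\pm1\}^{\mathbb N}$. The shift is denoted by $S_sx=x(s+\cdot)$.

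## III. Time-factorized approximation

The scheme of [1,2] assigns a number $u_{i\to j}$ to each oriented edge. Given $u_{k\to i}$ for $k\in\partial i\setminus j$, consider the following two-state chain. From the state $\sigma$, draw independent spins $\sigma_k$ with means
$$\tanh(u_{k\to i}+J_{ki}\sigma),\tag{1}$$
and then draw the new state with mean $\tanh(\theta_i+\sum_kJ_{ik}\sigma_k)$. At a fixed point, $\tanh u_{i\to j}$ is the invariant mean of this chain. The same chain with all neighbours included gives the estimate $m_i^{\rm TF}$.

These fixed point equations are the same for the two update rules [5]. On a tree they have exactly one solution, obtained by working inwards from the leaves.

If $J_{ik}=J_{ki}$ for all $k\in\partial i\setminus j$, the chain is the alternating Gibbs sampler for the weight
$$\exp\Big(\theta_i\sigma+\sum_k(u_{k\to i}+J_{ik}\sigma)\sigma_k\Big).$$
Hence the message leaving a symmetric subtree is its equilibrium cavity field, as observed in [1,5].

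## IV. The branches of a tree

### A. Response of a symmetric branch

A *symmetric branch* $B$ is a finite tree with symmetric couplings, arbitrary fields and a distinguished top spin. The top spin is also driven by a prescribed history $x$ through an input coupling $J$. Let $\pi_B(x)$ be the present law of the branch when it has been driven since time $-\infty$. The *response* $R_B(x)$ is the mean of the top spin under this law.

**Lemma 1.** *For both update rules $\pi_B(x)$ is well defined. For a fixed shape of $B$, the response is a real-analytic function of the couplings and fields, with values in the Banach space of bounded functionals.*

*Proof.* Let $P_j$ be the transition matrix of the branch over the $j$-th unit of time before the present. Its entries are bounded below uniformly in $x$, since every spin can be updated once to any value. Thus there is $\kappa<1$ such that
$$\|vP_j\|_1\le\kappa\|v\|_1\quad\text{for every row vector }v\text{ with zero sum}.\tag{2}$$

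For complex parameters near the given real ones, $P_j$ is holomorphic and has row sums one. It is close to its real value uniformly in $x$, so (2) persists with a slightly larger $\kappa<1$. For a fixed probability vector $\nu$, consecutive terms of the sequence $\nu P_n\cdots P_1$ differ by
$$(\nu P_{n+1}-\nu)P_n\cdots P_1=O(\kappa^n).$$
The limit therefore exists, and by (2) it does not depend on $\nu$. It is holomorphic and bounded uniformly in $x$. Cauchy's estimates give analyticity in the supremum norm. ∎

Call a symmetric branch *short* if it consists of a top spin with some number of dimers, that is, chains of two spins, attached to it. Call it *$\delta$-weak* if $|\theta_i|+\sum_j|J_{ij}|\le\delta$ for each of its spins, the input coupling included.

**Lemma 2.** *For both update rules and every $\delta>0$, the closed linear span $\mathcal R$ of the responses of short $\delta$-weak branches contains $\mathcal C$.*

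*Proof.* **Step 1: large couplings may be used.** Fix a shape. A bounded linear functional that annihilates $\mathcal R$, applied to the response, gives an analytic function of the parameters which vanishes near the origin. This function vanishes identically. By the Hahn–Banach theorem, $\mathcal R$ contains the responses of all short branches.

**Step 2: dimers are linear filters.** Let a history $y$ drive a spin $z$, which is joined to a leaf $z'$. Take zero fields and all couplings equal to $a>0$. Then $\tanh(ay+az')=\gamma(y+z')$ with $\gamma=\frac12\tanh2a$, so the means of $z$ and $z'$ obey closed linear equations. With $\lambda=\gamma\tanh a$, the mean of $z$ is $\langle k_a,y\rangle$, where
$$k_a(s)=\gamma\lambda^s\ \ \text{(parallel)},\qquad k_a(s)=\gamma e^{-s}\cosh(\sqrt\lambda\,s)\ \ \text{(sequential)}.$$
As $a$ varies, $\lambda$ covers $(0,\frac12)$.

These kernels span a dense subspace of $\ell^1$, respectively $L^1$. Indeed, a bounded sequence orthogonal to all of them has a vanishing power series. For a bounded function $f$ orthogonal to all of them, $\int f(s)e^{-s}\cosh(ws)\,ds$ is holomorphic in $|\operatorname{Re}w|<1$ and vanishes on an interval. It then vanishes for imaginary $w$, and $f=0$ by uniqueness of the cosine transform.

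**Step 3: rare errors multiply the filters.** Attach dimers with couplings $a_1,\dots,a_r$ to a top spin with field $\theta$. Put $H=\theta+\sum_ia_iz_i$ and let $\zeta=e^{-2J}\to0$. For an input $\tau=\pm1$,
$$\tanh(J\tau+H)=\tau-2\zeta\tau e^{-2\tau H}+O(\zeta^2).\tag{3}$$

At $\zeta=0$ the top spin copies its input whenever it is updated. Two copies of the branch can still be coupled to meet in one unit of time with probability bounded below, so (2) still holds. The transition matrices at $\zeta$ and at $0$ differ by $O(\zeta)$. Hence so do the laws $\pi_B(x)$, uniformly in $x$. At $\zeta=0$ the dimers are independent given the history $y$ of the top spin, and
$$\mathbb E\big[e^{-2\tau H}\mid y\big]=e^{-2\tau\theta}\prod_{i=1}^r\big(\cosh2a_i-\tau\sinh 2a_i\,\langle k_{a_i},y\rangle\big).\tag{4}$$

Consider parallel updates. The last update of the top spin uses the dimers of the previous round, so $y=S_1x$ in (4). By (3), $R_B\to x(0)$ uniformly, and $(x(0)-R_B)/2\zeta$ converges uniformly to $e^{-2\theta}G_+-e^{2\theta}G_-$, where
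$$G_\tau(x)=\mathbf 1[x(0)=\tau]\prod_{i=1}^r\big(\cosh2a_i-\tau\sinh2a_i\,\langle k_{a_i},S_1x\rangle\big).$$
Using two values of $\theta$ gives $G_\pm\in\mathcal R$. Expanding the product and using induction on $r$, we get
$$\mathbf 1[x(0)=\tau]\prod_{i=1}^r\langle k_{a_i},S_1x\rangle\in\mathcal R .$$
By multilinearity and Step 2, the $k_{a_i}$ may be replaced by arbitrary kernels. Thus $\mathcal R$ contains every polynomial in $x(0),x(1),\dots$, and hence $\mathcal C$.

The sequential case is completed in the appendix. ∎

### B. Many copies of a branch

In an actual tree the input is not prescribed, since it reacts to the branches. The next estimate is uniform in this feedback.

**Lemma 3.** *Let $M$ copies of a symmetric branch $B$ be driven by the root of a tree, and act back on it with arbitrary couplings. Let $y_1,\dots,y_M$ be their top spins and $x$ the history of the root. For both update rules, in the stationary state,*
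$$\mathbb E\Big|\frac1M\sum_{k=1}^My_k-R_B(x)\Big|\le\frac{C_B}{\sqrt M},$$
*where $C_B$ depends only on $B$.*

*Proof.* Let $\nu_t$ be the empirical distribution of the states of the copies. Let $P_j$ be the matrices of Lemma 1, evaluated on the realized history of the root. Define zero-sum vectors
$$\xi_j=\nu_{-j+1}-\nu_{-j}P_j .$$
We claim that $\mathbb E\|\xi_j\|_1\le C/\sqrt M$, with $C$ depending only on $B$.

For parallel updates, the copies make independent transitions once the root has been updated, and the claim is a variance bound.

For sequential updates, $d\nu_t=\nu_tQ_t\,dt+dW_t$, where $Q_t$ is the generator of $B$ for the current value of the root. The martingale $W$ has jumps of norm at most $2/M$, at rate at most $M|B|$. By Doob's inequality its expected oscillation over a unit interval is $O(M^{-1/2})$. Gronwall's inequality, applied path by path, bounds $\|\xi_j\|_1$ by a constant times this oscillation.

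Finally, (2) gives the pathwise bound $\|\nu_0-\pi_B(x)\|_1\le\sum_{j\ge1}\kappa^{j-1}\|\xi_j\|_1$. Take expectations. ∎

### C. Branches at low temperature

This subsection concerns parallel updates, and spins are written as $0,1$ variables. A *threshold tree* follows deterministic rules
$$X_v(n)=\mathbf 1[\Sigma_v(n)\ge t_v],$$
where $t_v$ is an integer and $\Sigma_v(n)$ is an integer combination of the parent in round $n$ and the children in round $n-1$.

Its *Ising version* has the fields $h_v=\beta(2\Sigma_v-2t_v+1)$. In the $\pm1$ variables, all couplings and external fields are then integer multiples of $\beta$. Since $|h_v|\ge\beta$, an update disobeys the rule with probability at most $e^{-2\beta}$. We call this an *error*.

A rule may also use $X_v(n-1)$. For this we attach to $v$ an *echo*, which is a leaf that copies $v$.

A *clock* of period $p\ge2$ is a downward path $y_1,\dots,y_{p-1}$, with an echo at each vertex and the rules
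$$y_k(n)=\mathbf 1\big[\,2y_{k-1}(n)-y_k(n-1)+y_{k+1}(n-1)\ge2\,\big],\qquad y_0\equiv1,\quad y_p\equiv0 .$$
It ignores the vertex it is attached to. Since $y_{k-1}(n)=0$ forces $y_k(n)=0$, one round takes any state to a *legal* one. In a legal state the echoes are correct and, for some $0\le r<p$, exactly the first $r$ vertices equal $1$. The rules then send $r$ to $r-1$ modulo $p$. The *tick* $1-y_1$ therefore equals $1$ once in every $p$ rounds.

If the initial state can be chosen, attaching $p$ clocks with different phases gives a vertex any $p$-periodic integer threshold.

**Lemma 4.** *Fix a language in PSPACE. From an input word one can compute, in polynomial time, a threshold tree, a state for round $0$ and an integer $T$ written in binary, with the following property. In all rounds $n\ge T$ the root equals $1$ if the word belongs to the language, and $0$ otherwise. Degrees, weights and thresholds are bounded independently of the word.*

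*Proof.* Write a polynomial-space Turing machine as a nearest-neighbour cellular automaton on $\ell$ cells. Each cell holds $b$ bits, where $b$ is constant, and $0^b$ stands for a missing neighbour. Arrange that the first bit of the first cell becomes $1$ at some step if and only if the machine accepts. This happens within $2^{b\ell}$ steps or never.

Each cell is represented by one spin of a downward path $X_1,\dots,X_\ell$. We first show that, for any constant $P$, side branches of bounded size implement rules of the form
$$X_i(n)=\mathbf 1\Big[X_{i-1}(n)+X_{i+1}(n-1)+\sum_{s=1}^Pa_i(n,s)X_i(n-s)\ge t_i(n)\Big].\tag{5}$$
Here $X_0\equiv X_{\ell+1}\equiv0$, and $a_i,t_i$ are any bounded integer tables with period $P$ in $n$.

A *register* is a child $r$ of $X_i$ with the rule
$$r(n)=\mathbf 1[X_i(n)+2r(n-1)\ge t(n)].$$
Its own clocks give it a threshold of period $2P$. The threshold $4$ clears the register, $1$ writes $X_i(n)$ into a cleared register, and $2$ holds the content.

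Fix a lag $s\le P$ and a residue of $n$ modulo $2P$. Let $r$ write in round $n-s$, hold through round $n-1$, and be cleared in all other rounds. Let $r'$ do the same, except that it is already cleared in round $n-1$. Then $r-r'$ equals $X_i(n-s)$ in round $n-1$ and vanishes in the rest of the period. Give the two registers the weights $\pm a_i(n,s)$. Doing this for all lags and residues yields (5). Any initial history can be loaded into the registers.

With (5), a spin can be scheduled to do any of the following in a given round:

- stay *silent*, that is, output $0$ (threshold $3$);
- *listen*, that is, output the OR of its two neighbours (threshold $1$);
- repeat one of its last $P$ values (weight $3$, threshold $3$);
- output the NAND of two of its last $P$ values (weights $-3,-3$, threshold $-3$).

The neighbours contribute at most $2$, so they matter only when the spin listens.

One step of the automaton takes a frame of $P$ rounds. The last $b$ values of a spin in a frame are the state of its cell. The next frame begins with three rounds for each bit and each class $j$ of cells modulo $3$:

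1. All cells are silent.
2. Class $j$ repeats the bit, class $j+1$ listens, and class $j-1$ is silent.
3. Class $j-1$ listens, and the other classes are silent.

Each listener receives exactly the bit of its neighbour in class $j$. After $9b$ rounds, the history of each spin contains its own state and the states of both neighbours. The spin then evaluates a NAND circuit for the automaton's rule, one gate per round, and repeats the $b$ outputs. This fixes the constant $P$, and no lag exceeds $P$.

Finally, put a root $\rho$ above $X_1$, with initial value $0$ and the rule
$$\rho(n)=\mathbf 1[X_1(n-1)+2\rho(n-1)\ge t(n)].$$
Its threshold is $1$ when it reads the first state bit, and $2$ otherwise. Take $T=P(2^{b\ell}+2)$. ∎

The clocks in Lemma 4 need correct relative phases, which a stationary state does not provide. The next lemma lets a single signal set all of them.

**Lemma 5.** *The tree of Lemma 4 can be modified in polynomial time, keeping degrees, weights and thresholds bounded, so that its root $\rho$ takes an input $g$ from a parent and the following hold.*

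*(i) The all-zero state is fixed as long as $g=0$.*

*(ii) Suppose the state is zero in round $n_0-1$ and $g(n_0)=1$. Then $\rho$ gives the answer of Lemma 4 in all rounds $n\ge n_0+1+T$, whatever the later values of $g$.*

*Proof.* Double all weights and thresholds. Give weight $1$ to $g$, and to every parent that had weight $0$. By parity, this changes no rule. Next, going downwards from the children of the root, exchange the labels $0$ and $1$ where necessary, so that every vertex gives its parent a positive weight. Let $\Sigma_v,t_v$ denote the resulting sums and thresholds, and relabel the initial state accordingly.

A *latch* on a vertex $v$ is a child with the rule $l(n)=X_v(n)\vee l(n-1)$. To every old vertex $v$ attach a latch $l_v$, and another child with the rule
$$e_v(n)=X_v(n)\wedge\neg\, l_v'(n-1),$$
where $l'_v$ is a latch on $e_v$. All of these are threshold rules. Replace the rule of $v$ by
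$$X_v(n)=\mathbf 1\big[\Sigma_v(n)+(1-t_v)\,l_v(n-1)\pm W e_v(n-1)\ge1\big].$$
The constant $W$ dominates all other terms, and the sign is $+$ exactly when the desired initial value of $v$ is $1$.

Property (i) is immediate. In round $n_0$ only the parent contributes to the rule of $v$, so the sweep turns every old vertex to $1$. From then on $l_v=1$, while $e_v=1$ in round $n_0$ only. Round $n_0+1$ therefore produces the desired initial state, and afterwards the old rules apply. ∎

## V. Results

### A. Time factorization versus the true stationary state

**Theorem 1.** *Fix either update rule, a functional $F\in\mathcal C$, and $\delta,\eta>0$. There is a finite tree of depth at most three such that, in the stationary state,*
$$\mathbb E\,|h_o-F(x)|\le\eta,$$
*where $x$ is the history of the root. Moreover:*

- *every coupling has modulus at most $\delta$, and $\theta_o=0$;*
- *every spin $i\ne o$ has $|h_i|\le\delta$ in every configuration;*
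- *only the edges at the root can be asymmetric.*

*Proof.* By Lemma 2 there are short $\delta$-weak branches $B_1,\dots,B_r$ and real numbers $c_j$ such that
$$\Big\|F-\sum_jc_jR_{B_j}\Big\|_\infty\le\frac\eta2 .$$
Attach $M$ copies of each $B_j$ to the root, and let each copy act back with coupling $c_j/M$. By Lemma 3,
$$\mathbb E|h_o-F(x)|\le\frac\eta2+\frac1{\sqrt M}\sum_j|c_j|C_{B_j}.$$
Take $M$ large. ∎

We can say exactly what time factorization retains of $F$ on these trees. Under the constant input $\bar\sigma\equiv\sigma$, a symmetric branch relaxes to its Gibbs measure, because both update rules consist of heat-bath moves. By Section III, the mean (1) of its top spin is then $R_B(\bar\sigma)$. In the chain that defines $m_o^{\rm TF}$, the field given the state $\sigma$ therefore has
$$\text{mean within }\eta/2\text{ of }F(\bar\sigma),\qquad\text{variance at most }\textstyle\sum_jc_j^2/M.\tag{6}$$
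So the scheme sees $F$ only on the two constant histories.

**Corollary 1.** *For either update rule and every $\delta>0$, there is a tree with the structural properties of Theorem 1 for which $m_o\ge1-\delta$ and $m_o^{\rm TF}\le-1+\delta$.*

*Proof.* Choose $K>0$ with $\tanh K>1-\delta/2$. Let $f$ equal $K$ on $[0,\tanh K]$ and decrease linearly to $f(1)=-K$. Let $A_L(x)$ be the average of $x$ over the last $L$ units of time, and apply Theorem 1 to $F=f(|A_L|)$. On both constant histories $F=-K$. By (6), $m_o^{\rm TF}$ is arbitrarily close to $-\tanh K$ when $\eta$ is small and $M$ is large.

In the true dynamics, $LA_L$ is the sum, or integral, of $\tanh h_o$ over $L$ units of time, plus a martingale increment of variance at most $4L$, plus a boundary term of modulus at most $2$. Also $|\tanh h_o|\le\tanh K+|h_o-F|$, because $|F|\le K$. Hence
$$\mathbb E\big(|A_L|-\tanh K\big)_+\le\eta+4/\sqrt L .$$
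Since $m_o=\mathbb E\tanh h_o$, it follows that
$$|m_o-\tanh K|\le\eta+\frac{2K}{1-\tanh K}\Big(\eta+\frac4{\sqrt L}\Big).$$
Take $L$ large and $\eta$ small. ∎

**Corollary 2.** *For parallel updates and every $\delta>0$, the stationary laws of $(\sigma_o(2n))_{n\in\mathbb Z}$ on the trees of Theorem 1 are weakly dense among all shift-invariant probability measures on $\{\pm1\}^{\mathbb Z}$.*

*Proof.* Fix a shift-invariant measure $\mu$ and a length $L$. After mixing in a small amount of fair coin tossing, we may assume that all words have positive probability. Let $\tanh F$ be the conditional mean, under $\mu$, of the next symbol given the last $L$. This rule defines an irreducible Markov chain on words of length $L$, whose unique invariant law is the marginal of $\mu$.

On the tree of Theorem 1, the law of $L$ consecutive values of $X_o$ is invariant under this chain up to an $\ell^1$ error of at most $\mathbb E|\tanh h_o-\tanh F|\le\eta$. By compactness it converges to the marginal of $\mu$ as $\eta\to0$. ∎

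For comparison, this history is time-reversible on a symmetric tree. On a fully asymmetric tree, where each edge acts in one direction only, its values are independent. All the intermediate behaviour is present in the random ensemble of [2], though possibly on a very small fraction of the sites.

**Corollary 3.** *Take the ensemble of [2] with connectivity $c>0$, symmetry parameter $\epsilon>0$, independent Gaussian couplings on all directed links, a uniform field $\theta\neq0$, and parallel updates at any finite positive temperature. Let $\mathcal U$ be a nonempty weakly open set of shift-invariant measures. There is $\alpha>0$ such that, with probability tending to one as $N\to\infty$, the stationary law of $(\sigma_i(2n))_n$ lies in $\mathcal U$ for at least $\alpha N$ sites $i$.*

*Proof.* Corollary 2 gives a tree whose root has its law in $\mathcal U$, with fields $\theta_v$. Replace all fields by $\theta$. Attach to each $v$ a further $M'$ leaves, which have no input and act on $v$ with coupling $(\theta_v-\theta)/(M'\tanh\theta)$. These leaves are independent in time, so the original spins still form a Markov chain. Its transition matrix converges to the original one as $M'\to\infty$.

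By continuity, the law of the root lies in $\mathcal U$ for some $M'$ and an open set of couplings on the enlarged tree. The undirected graph of the ensemble is an Erdős–Rényi graph of asymptotic mean degree $(2-\epsilon)c$. With high probability it has linearly many components of this shape. Each of them, independently and with probability bounded below, has all its links reciprocated and its couplings in the open set. ∎

### B. Cyclic states and matrix product messages

A matrix product of bond dimension $d$, as used in [7,8], has rank at most $d$ when viewed as a matrix between the first and second halves of a time window. With periodic boundary conditions the rank is at most $d^2$. Summing out every second time step increases neither the rank nor the $\ell^1$ error. The next theorem therefore bounds from below the bond dimension of the message that a root would send along an outgoing one-way link.

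**Theorem 2.** *For infinitely many $N$ there is a tree with $N$ spins, maximum degree three and $|J_{ij}|,|\theta_i|\le4\log N$, with the following property under parallel updates. Write the stationary law of $(X_o(1),\dots,X_o(2N))$ as a matrix $\Pi$, indexed by the first $N$ and the last $N$ values. Then every matrix of rank at most $\exp(\frac13\sqrt{N\log N})$ is at entrywise $\ell^1$ distance at least $0.9$ from $\Pi$.*

*Proof.* Let $p_1,\dots,p_k$ be the primes in $(q,2q]$, and let $Q$ be their product. Take one clock of each period, and a path of gates
$$g_i(n)=\mathrm{tick}_i(n-1)\vee g_{i+1}(n-1),\qquad g_{k+1}\equiv0,$$
with root $g_1$. This tree has maximum degree three and $N=\sum_i(2p_i-1)$ vertices. The prime number theorem gives $N\sim3q^2/\log q$ and
$$\log Q\sim q\sim\sqrt{N\log N/6}.\tag{7}$$
Use the Ising version with $\beta=2\log N$. Its couplings and fields have modulus at most $2\beta$, and a round contains an error with probability at most $\alpha=N^{-3}$.

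Suppose the clocks are legal and no errors occur. Then the root equals $1$ exactly on a union of residue classes $\phi_i\bmod p_i$, and the vectors $\phi$ correspond one to one to the legal states of the clocks.

Any $N$ consecutive values determine $\phi$. To see this, let $\phi_i\ne\phi_i'$. Since $N\ge kp_i$, the window contains $k$ consecutive members of the class $\phi_i\bmod p_i$. None of them lies in $\phi_i'\bmod p_i$. Each of the other $k-1$ classes of $\phi'$ contains at most one of them, because $k<p_j$. So $\phi$ and $\phi'$ give different words.

Let $\Pi_0$ be the uniform law on the $Q$ error-free words of length $2N$. Its nonzero entries lie in distinct rows and distinct columns, so it has $Q$ singular values equal to $1/Q$.

In the stationary state the clocks are independent. Clock $i$ is legal with probability at least $1-\alpha$, so some legal state has probability at least $(1-\alpha)/p_i$. Following the cycle, every legal state has probability at least $(1-\alpha)^{p_i}/p_i$. Now prescribe the clocks in round $1-k$, and require no errors from then until round $2N$. This shows that each error-free word has probability at least $(1-\alpha)^{4N}/Q$. Hence $\|\Pi-\Pi_0\|_1\le8N^{-2}$.

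If $A$ has rank $d$, then $\Pi_0-A$ has at least $Q-d$ singular values of size at least $1/Q$. The entrywise $\ell^1$ norm dominates the sum of the singular values. Therefore
$$\|\Pi-A\|_1\ge1-d/Q-8N^{-2}.$$
Since $1/3<1/\sqrt6$, the claim follows from (7) for large $q$. ∎

### C. Stationary magnetizations at bounded degree

Theorem 2 concerns one way of representing messages. The last result applies to every algorithm, and to a single one-time marginal.

**Theorem 3.** *There is a constant $\Delta$ for which the following promise problem is PSPACE-complete. The input is a rooted tree of maximum degree at most $\Delta$, with integer couplings and fields written in unary. It is promised that $|m_o|\ge0.9$ under parallel updates. The task is to find the sign of $m_o$.*

*Proof.* **Membership.** All transition probabilities are at least $2^{-\mathrm{poly}}$. So for some polynomial $r$, each row of the $2^r$-th power of the transition matrix is within $0.01$ of the stationary law in $\ell^1$. Its entries can be computed by recursive squaring, with recursion depth $r$ and polynomially many digits. This takes polynomial space.

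**Construction.** Apply Lemmas 4 and 5 to a fixed PSPACE-complete language. Call the resulting tree the *machine*. Let $N_0$ be its size and $\rho$ its root.

A *coin* is a leaf with no input. It *fires*, that is, equals $1$, independently in each round, with a probability set by its field. Give each vertex of the machine an *eraser*: a coin with a large negative weight, which forces that vertex to $0$ in the next round.

Add a timer $z$, the parent $g$ of $\rho$, and a new root $o$, with the rules
$$\begin{aligned}
z(n+1)&=\big(z(n)\vee c_{\rm on}(n)\big)\wedge\neg c_{\rm off}(n),\\
g(n+1)&=z(n)\wedge\neg\rho(n),\\
X_o(n+1)&=\big(X_o(n)\vee(g(n)\wedge c_{\rm set}(n))\big)\wedge\neg c_{\rm reset}(n),
\end{aligned}$$
where the $c$'s are coins. These are the threshold rules
$$z+c_{\rm on}-2c_{\rm off}\ge1,\qquad z-\rho\ge1,\qquad 2X_o+g+c_{\rm set}-3c_{\rm reset}\ge2 .$$
The vertices $z$ and $\rho$ are children of $g$, and $g$ is a child of $o$. The graph is still a tree of bounded degree.

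Let $\Gamma$ be a large constant. Choose the firing probabilities in the following order, each time rounding down to the nearest value given by an integer field:
$$p_{\rm set}\approx\frac1{\Gamma^3(T+2)},\quad p_{\rm off}\approx\frac{p_{\rm set}}\Gamma,\quad p_{\rm er}\approx\frac{p_{\rm off}}{\Gamma^3N_0},\quad p_{\rm on}\approx\frac{p_{\rm er}^{N_0}}{\Gamma^3},\quad p_{\rm reset}\approx\frac{p_{\rm on}}\Gamma .$$
Each rounding loses at most a factor $e^2$. Put $U=\lceil\Gamma^2/p_{\rm on}\rceil$. For the spins that are not coins, use the Ising version with the least integer $\beta$ such that $2UNe^{-2\beta}\le1/\Gamma$, where $N$ is the total number of spins. All couplings and fields are polynomially bounded integers.

**Analysis.** Start from an arbitrary state and observe $2U$ rounds. Below, $o(1)$ refers to $\Gamma\to\infty$, uniformly in the input word and the initial state. By the choice of $\beta$, it suffices to analyze the dynamics without errors.

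A *run* is a maximal interval of rounds with $z=1$ that follows an observed idle interval, in which $z=0$. If the timer is on initially, it switches off before round $U/2$ with probability $1-o(1)$. The expected number of runs is at most $2Up_{\rm on}=O(\Gamma^2)$.

Call a run *clean* if all erasers fired together in some round of the preceding idle interval, and none fires during the run. An idle interval ends before such a total erasure with probability at most $p_{\rm on}/p_{\rm er}^{N_0}\le\Gamma^{-3}$. A run has mean length $1/p_{\rm off}$, so an eraser fires in it with probability at most $N_0p_{\rm er}/p_{\rm off}\le\Gamma^{-3}$. Hence all runs are clean with probability $1-O(1/\Gamma)$.

Consider a clean run $[v,w]$. The total erasure and Lemma 5(i) leave the machine in the zero state in round $v$, since partial erasures do not disturb that state. Thus $g(v+1)=1$. By Lemma 5(ii), $\rho(n)$ is the correct answer for $v+T+2\le n\le w$. There are two cases.

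*The word is accepted.* Each clean run then produces at most $T+2$ rounds with $g=1$. The coin $c_{\rm set}$ is independent of the timer and the machine. It fires in one of these rounds with probability $O(\Gamma^2(T+2)p_{\rm set})=O(1/\Gamma)$. The coin $c_{\rm reset}$ fires between rounds $U$ and $2U-1$ with probability $1-o(1)$. So $X_o(2U)=0$ with probability $1-o(1)$.

*The word is rejected.* A clean run of length $L$ then produces at least $L-T-2$ rounds with $g=1$. Consider the last $\lceil\sqrt\Gamma/p_{\rm on}\rceil$ rounds. With probability $1-o(1)$, the coin $c_{\rm reset}$ does not fire in them, they contain a complete run, and the first such run has length at least $\sqrt\Gamma/p_{\rm set}$. Then $c_{\rm set}$ fires while $g=1$, again with probability $1-o(1)$. So $X_o(2U)=1$ with probability $1-o(1)$.

Fix $\Gamma$ so that both probabilities are at least $0.95$, and draw the initial state from the stationary law. Then $m_o\le-0.9$ for accepted words and $m_o\ge0.9$ for rejected words. ∎

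## VI. Conclusion and discussion

The absence of loops gives exact cavity equations, but it places essentially no restriction on the self-interaction they describe. Three layers of spins, each close to a fair coin, can impose any fading memory on the root. Under parallel updates at low temperature, trees of bounded degree are already as hard as arbitrary networks. The accuracy found in [2,8] must therefore rest on further properties of the models tested there.

These are existence and worst-case results. Theorem 1 gives no bound on the size of the tree, and the sum $\sum_j|J_{oj}|$ may be very large although each term is small. Theorems 2 and 3 use parallel updates and a temperature that decreases with $N$. We have not proved their analogues for sequential updates, or for bounded degree together with bounded couplings.

The constructions use edges with $J_{ij}J_{ji}<0$, and Corollary 2 needs them. Without such edges, a relabelling of the spins makes all couplings of a tree nonnegative. The parallel dynamics is then monotone in the noise, and Harris's inequality makes all autocovariances nonnegative. It remains open which histories these monotone trees produce, and whether their stationary magnetizations can be computed efficiently.

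## Appendix: Lemma 2 for sequential updates

Steps 1 and 2, and equations (3) and (4), were established for both rules. Two delays remain to be removed. The top spin sees its input only at Poisson times, and its output is an exponential average of the past.

For a functional $G$ put
$$(\mathcal AG)(x)=\int_0^\infty e^{-s}G(S_sx)\,ds .$$
Let $H_s$ be the value of $H$ at lag $s$. The master equation for the top spin gives
$$R_B(x)=\int_0^\infty e^{-s}\,\mathbb E\tanh\big(Jx(s)+H_s\big)\,ds .$$
At $\zeta=0$, the history $y$ of the top spin is obtained by sampling $x$ at Poisson times and holding each sample until the next.

Insert (3) and (4), and let $\zeta\to0$. As in the parallel case, varying $\theta$ separates the contributions of $x(s)=+1$ and $x(s)=-1$, and induction on $r$ isolates the full product in each. Adding the two contributions and using Step 2, we obtain
$$\mathcal A\Psi\in\mathcal R\quad\text{for}\quad\Psi(x)=\mathbb E\prod_{i=1}^r\langle k_i,y\rangle,\qquad k_1,\dots,k_r\in L^1.\tag{8}$$

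Call $G(x)=\prod_i\langle\varphi_i,x\rangle$ a *separated product* if the $\varphi_i$ are smooth and supported in pairwise disjoint compact intervals of $(0,\infty)$. In forward time $dy=(x-y)\,dt+dW$, where $W$ is a martingale. Integration by parts gives
$$\langle\varphi_i+\varphi_i',y\rangle=\langle\varphi_i,x\rangle+I_i,\qquad I_i=\int\varphi_i(-t)\,dW_t .$$
A nonempty product of distinct $I_i$ has mean zero, as one sees by conditioning on the past at the start of the latest interval. So the choice $k_i=\varphi_i+\varphi_i'$ in (8) gives $\Psi=G$. Thus $\mathcal AG\in\mathcal R$ for every separated product $G$.

Next, the function $s\mapsto G(S_sx)$ has derivative $\dot G(S_sx)$, where
$$\dot G(x)=-\sum_j\langle\varphi_j',x\rangle\prod_{i\ne j}\langle\varphi_i,x\rangle$$
is a sum of separated products. A second integration by parts gives $G=\mathcal A(G-\dot G)\in\mathcal R$.

Finally, consider any product $\prod_i\langle k_i,x\rangle$. Approximate the kernels in $L^1$ by bounded functions of compact support, and cut the time axis into intervals of length $w$. In the resulting expansion, the terms in which two factors use the same interval contribute $O(w)$ in total, uniformly in $x$. Each remaining term is a uniform limit of separated products. Hence $\mathcal R$ contains all polynomials in the linear functionals, and so it contains $\mathcal C$. ∎
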